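\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[comma,authoryear]{natbib}

\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb Z}
\newcommand{\rd}{\,\mathrm{d}}

\begin{document}

\title{Exact Prediction Rates of Convex Penalties in Super-resolution
Spectral Estimation with Grouped and Ungrouped Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Super-resolution spectral estimation regresses a signal on a finely spaced
dictionary of cosines and sines. Experiments suggest that prediction improves
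when the two atoms of each frequency are grouped, and when the penalty is
nonconvex. We show that each choice can change the exponent of the error. For
one sinusoid in white noise, the optimally tuned LASSO has error of exact order
$(\log n/n)^{2/3}$ once the dictionary is oversampled four times, and we find
the whole crossover from the order $\log n/n$ on coarser grids. For two close
sinusoids on a fine grid, the group LASSO has error of order $\log n/n$ if they
come into phase during the record, and of exact order $(\log n/n)^{3/4}$ if they
do not, three phase differences excepted. In the slow cases no symmetric convex
penalty is both accurate and parsimonious, while the $l_0+l_2$ penalty is.
\end{abstract}

\section{Introduction}
\label{secintro}

Basis pursuit \citep{CDS} resolves nearby frequencies by applying the
$l_1$-penalty to an overcomplete Fourier dictionary. \citet{She} used this
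problem to test an algorithm for nonconvex group penalties. The signal there,
called TwinSine, consists of two sinusoids at a fifth of the Fourier spacing.
The dictionary has a cosine atom and a sine atom at each of $D=250$
frequencies, and there are $n=100$ samples. At the lowest noise level the
reported test errors are $2.87$ for the LASSO, $0.04$ for the group LASSO on
the cosine--sine pairs, and $0.02$ for the group $l_0+l_2$ (hard-ridge) penalty.

This paper asks whether the differences between these penalties are constant
factors or differences in rate:
\begin{enumerate}\itshape
\item What is the best prediction error on the LASSO path?
\item When does grouping restore the order $\log n/n$?
\item Can another convex penalty do the work of the nonconvex one?
\end{enumerate}

The closest results are as follows. For the atomic norm, which is the gridless
form of the group penalty, \citet{BTR} bounded the mean squared error by the
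order $(\log n/n)^{1/2}$ with no assumption on the frequencies. \citet{TBR}
obtained $K\log n/n$ for $K$ sinusoids more than $4/n$ cycles apart. At smaller
separations the literature deals mainly with recovery of the frequencies.
Close spikes of opposite signs are not recovered \citep{DP}, more general
sign-dependent obstructions follow from Bernstein-type inequalities
\citep{Tang}, positive spikes need no separation \citep{DDP}, and \citet{FC}
studied the support stability of two spikes. \citet{BCI} argued for penalizing
the complex modulus in place of the real and imaginary parts. A failure of
recovery does not determine the prediction error, because a wrong set of
coherent atoms may fit very well.

On the statistical side, \citet{DHL} and \citet{ZWJ} proved slow rates for the
LASSO and for separable penalties, on designs constructed for the purpose.
\citet{Bellec} gave lower bounds for general designs through a noise barrier and
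the compatibility constant. The latter bound concerns strong signals whose
sparse representation has minimal penalty. We know of no exact rate between
$(\log n/n)^{1/2}$ and $\log n/n$ for the Fourier dictionary.

We find two such rates, with exponents $2/3$ and $3/4$. The upper and lower
bounds match, logarithms included, and hold however fine the grid is. The lower
bounds hold for all regularization parameters simultaneously, so they apply to
any tuning method.

Section \ref{sec:rates} states the rates and works out some examples. Section
\ref{sec:pen} compares general convex penalties with the hard-ridge penalty.
All proofs are in the Appendix.

\section{Prediction Rates in the Oversampled Dictionary}
\label{sec:rates}

We observe $y_t=\mu_t+\eps_t$, $1\le t\le n$, with $\eps_t$ independent
$N(0,\sigma^2)$. Given an integer $D>n$, put $\delta=\pi/D$ and
$\theta_k=k\delta$. The oversampling factor is $2D/n$. We write the two
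coefficients of the $k$th frequency as one complex number $\beta_k=a_k+ib_k$, so
that
$$
(X\beta)_t=\sum_{k=1}^D(a_k\cos t\theta_k+b_k\sin t\theta_k)
=\sum_{k=1}^D\re(\bar\beta_ke^{it\theta_k}).
$$
This is the dictionary of \citet{She}, with the zero sine atom at $k=D$ kept for
symmetry. For a penalty $P$, let $(\hat\alpha,\hat\beta)$ be any minimizer of
\begin{equation}\label{crit}
\tfrac12\|y-\alpha\mathbf 1-X\beta\|_2^2+P(\beta),
\end{equation}
and set $\hat\mu=\hat\alpha\mathbf 1+X\hat\beta$ and
$\Err=\|\hat\mu-\mu\|_2^2/n$. The \emph{LASSO} uses
$P=\lambda\sum_k(|a_k|+|b_k|)$ and the \emph{group LASSO} uses
$P=\lambda\sum_k|\beta_k|$.

The signal has $K=1$ or $K=2$ tones,
$$
\mu_t=\sum_{l=1}^KA_l\cos(\omega_lt+\phi_l).
$$
As $n\to\infty$, the numbers $\sigma>0$, $A_l>0$, $\phi_l$ and $\epsilon_0>0$
are fixed, while $D$ and $\omega_l$ vary. The $\omega_l$ are grid frequencies in
$[\epsilon_0,\pi-\epsilon_0]$, so the model is exactly sparse and there is no
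discretization error. For $K=2$ we write $\Delta=\omega_2-\omega_1$ and
$\phi=\phi_2-\phi_1$, and assume $n\Delta\to\vartheta\in(0,\infty)$.
Super-resolution is the case $\vartheta<2\pi$. The letters $c,C$ denote positive
constants that depend only on the fixed quantities, and
$\lambda_0=\sigma\sqrt{n\log n}$.

\subsection{The $l_1$ and group $l_1$ penalties}

\begin{definition}[Exact rate]
The LASSO, or the group LASSO, has exact rate $\rho_n$ if there are constants
$c,C,C_0$ such that, with probability tending to one,
\begin{enumerate}
\item $\Err\ge c\rho_n$ for all $\lambda>0$, and
\item $\Err\le C\rho_n$ for $\lambda=C_0\lambda_0$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{th:lasso}
(a) Let $K=1$ and $\phi_1\notin\frac\pi2\Z$. The LASSO has exact rate
$$
\min\left\{\Big(\frac{\log n}{n}\Big)^{2/3},\ \frac{\log n}{(2n-D)_+}\right\},
$$
where $1/0=\infty$.

(b) Let $K=2$, let $\phi_1$ and $\phi_2$ lie in the same open quadrant, and let
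$D\ge2n$. The LASSO has exact rate $(\log n/n)^{2/3}$.
\end{theorem}

For one tone the rate is thus $\log n/n$ at any fixed oversampling factor in
$(2,4)$, and $(\log n/n)^{2/3}$ from the factor $4$ on.

The group LASSO is governed by the phase difference of the two tones, which
moves from $\phi$ to $\phi+\vartheta$ during the record. The envelope of the
signal at the two ends of the record tends to $|A_1+A_2e^{i\phi}|$ and
$|A_1+A_2e^{i(\phi+\vartheta)}|$. Let $\varrho$ be the smaller of these numbers
divided by the larger.

\begin{theorem}\label{th:group}
(a) Let $K=1$, or let $K=2$ and suppose that $(\phi,\phi+\vartheta)$ contains a
multiple of $2\pi$. The group LASSO has exact rate $\log n/n$.

(b) Let $K=2$, suppose that $[\phi,\phi+\vartheta]$ contains no multiple of
$2\pi$, and let $\varrho<1$. There is a constant $B_0$ such that for
$D\ge B_0n$ the group LASSO has exact rate
$$
\Big(\frac{\log n}{n}\Big)^{3/4}.
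$$
The same holds if $2D/n$ is a fixed integer $R$ with $\varrho<\cos(\pi/R)$.
\end{theorem}

See Appendix \ref{appA} for the proofs. For $\vartheta<2\pi$ and fine grids,
Theorem \ref{th:group} covers every phase difference except $0$, $-\vartheta$
and $\pi-\vartheta/2$.

The two slow rates have a common source. In each case the signal has a
representation of minimal penalty whose $j$th coefficient is of order
$j^{-1-\kappa}$, with $\kappa=1/2$ for the LASSO and $\kappa=1$ for the group
LASSO. Informally, an estimate that uses $L$ of these atoms incurs a squared
error $L\log n$ from shrinking them and a cost $\lambda_0L^{-\kappa}$ from the
rest. Balancing the two gives the exponent $(1+2\kappa)/(2+2\kappa)$.

\subsection{Concrete examples}

\begin{example}[TwinSine]\label{ex:twin}
The experiment of \citet{She} has $A_1=2$, $A_2=3$, $\phi_1=\pi/3$,
$\phi_2=\pi/5$, $\vartheta=2\pi/5$ and $2D/n=5$. Keep these values and let $n$
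grow. The phases lie in one quadrant, so the LASSO has exact rate
$(\log n/n)^{2/3}$. The tones are in phase at $t=n/3$, so the group LASSO has
exact rate $\log n/n$. This agrees with the ordering of the reported errors,
although those were measured at new time points.
\end{example}

\begin{example}[TwinSine with another phase]
Change $\phi_2$ so that $\phi=\pi/2$. The tones are then never in phase, and
$\varrho\approx0.35<\cos(\pi/5)$. On the same grid the group LASSO now has exact
rate $(\log n/n)^{3/4}$. At this separation the favorable case of Example
\ref{ex:twin} occurs for only one fifth of all phase differences.
\end{example}

\section{Penalty Comparison}
\label{sec:pen}

\citet{She} argued that accuracy and parsimony together call for a nonconvex
penalty. For spectral estimation this can be proved. Call $P$
\emph{symmetric} if it is invariant under permutations and sign changes of the
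$2D$ real coefficients. Call it \emph{group-symmetric} if it is a permutation
invariant function of $|\beta_1|,\dots,|\beta_D|$. The convex members of these
classes include the elastic net, the sorted $l_1$-norms, every penalty induced
by a common nonexpansive thresholding rule, and the group versions of these.
Let $\hat s$ be the number of selected frequencies.

\begin{theorem}\label{th:convex}
Fix $B<\infty$ and consider either of two settings:
\begin{enumerate}
\item[(a)] the tone of Theorem \ref{th:lasso}(a), $2n\le D\le Bn$, and the
symmetric convex penalties;
\item[(b)] the tones of Theorem \ref{th:group}(b), $B_0n\le D\le Bn$, and the
group-symmetric convex penalties.
\end{enumerate}
With probability tending to one, every minimizer of \eqref{crit} for every
penalty in the class satisfies
$$
\hat s+n\,\Err\ge n^{1/20}.
$$
\end{theorem}

See Appendix \ref{appB} for the proof. The penalty may be chosen with knowledge
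of the data and of $\mu$.

For comparison, take the group hard-ridge penalty
$P=C_0\log n\,\#\{k:\beta_k\ne0\}+\eta\|\beta\|_2^2/2$ with $0\le\eta\le\log n$
and $D\le Bn$. The standard argument \citep{BM} compares a global minimizer with
the true coefficients and takes a union bound over supports. With probability
tending to one it gives
$$
\tfrac12n\,\Err+C_0\hat s\log n\le
C\sqrt{(\hat s+1)\log n}\,\sqrt{n\,\Err}+(2C_0+C)\log n .
$$
For large $C_0$ it follows that $\hat s\le C$ and $n\,\Err\le C\log n$, at all
phases. The same is true of the ungrouped hard-ridge penalty.

\section{Conclusion}

On the oversampled Fourier dictionary, the LASSO, the group LASSO and the
hard-ridge penalty can have error exponents $2/3$, $3/4$ and $1$. One or two
tones suffice to produce these differences. Grouping restores the fast rate for
a single tone and for two tones that come into phase, and it fails to do so for
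two that do not.

Some questions remain. We do not expect the exponent $1/20$ to be sharp. The
three exceptional phase differences, and out-of-phase tones on coarse grids, are
not treated. Our results concern global minimizers and the error at the sample
points. They do not cover refitting after selection, or the local minimizer
reached by a thresholding iteration.

\appendix
\section{Proofs of Theorems \ref{th:lasso} and \ref{th:group}}
\label{appA}

Throughout, $n$ is large and $\|\cdot\|$ is the Euclidean norm. Put
$e=\hat\mu-\mu$ and $r=y-\hat\mu=\eps-e$. For a vector $v$ let
$\tilde v(\theta)=\sum_{t=1}^nv_te^{it\theta}$. For real $v$,
$\ip v{X\beta}=\sum_k\re(\bar\beta_k\tilde v(\theta_k))$.

Divide $[0,\pi]$ into $n$ equal intervals, called \emph{cells}. Any real
frequency is assigned to the cell of its alias in $[0,\pi]$. The large sieve
inequality \citep{Mont} gives
\begin{equation}\label{sieve}
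\sum_{\text{cells }I}\ \sup_{I}|\tilde v|^2\le Cn\|v\|^2 .
\end{equation}
If $v,v'$ are sinusoids of amplitude at most one with distinct frequencies
$\theta,\theta'\in[0,\pi]$, summing geometric series gives
\begin{equation}\label{gram}
|\ip v{v'}|\le C/|\theta-\theta'| .
\end{equation}
Since $\vartheta>0$, the same computation shows that the Gram matrix of
$\mathbf 1$ and the $2K$ true atoms has all eigenvalues at least $cn$.

Call a cell \emph{loud} if $\sup|\tilde\eps|>0.78\lambda_0$ on it. Part (d) of
the first lemma is a form of the noise barrier of \citet{Bellec}.

\begin{lemma}\label{noise}
With probability tending to one the following hold.
\begin{enumerate}
\item[(a)] $\|\eps\|^2\le Cn$ and $\sup|\tilde\eps|\le C\lambda_0$.
\item[(b)] At most $n^{0.4}$ cells are loud. At most $n^{0.2}$ of them come
within $2n^{-0.2}$ of $\omega_1$, and none comes within $n^{-0.5}$.
\item[(c)] For every $s\ge1$ and every sum $v$ of sinusoids with frequencies in
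$s$ cells and total amplitude at most $n$,
$|\ip\eps v|\le C\sqrt{s\log n}\,\|v\|+1$.
\item[(d)] For every real $v$ with $\|v\|^2\le n^{0.335}$, at least $n^{0.3}$
grid frequencies satisfy
$|\re(\tilde\eps-\tilde v)(\theta_k)|>0.8\lambda_0$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof of Lemma \ref{noise}}.
Take a net of mesh $1/(n\log n)$. By Bernstein's inequality
$\sup|\tilde\eps'|\le n\sup|\tilde\eps|$, rounding to the net changes
$\tilde\eps$ by at most $\sup|\tilde\eps|/\log n$. A union bound over the net
gives the second claim of (a), and the first is the law of large numbers.

At distance at least $n^{-0.9}$ from $\pi\Z$, the covariance matrix of
$(\re\tilde\eps,\im\tilde\eps)$ has eigenvalues $(1+o(1))\sigma^2n/2$. Apart
from $O(n^{0.1})$ cells at the two ends, each cell is therefore loud with
probability at most $n^{-0.78^2+o(1)}\le n^{-0.605}$. Markov's inequality gives
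(b).

For (c), attach to the cell with left end $\theta$ the span of $t^j\cos t\theta$
and $t^j\sin t\theta$, $0\le j\le\log n$. By Taylor's formula, any sinusoid of
amplitude one with frequency in the cell is uniformly within $n^{-3}$ of this
span. Let $\Pi$ project onto the sum of the spans of $s$ cells. Its rank is at
most $Cs\log n$, and there are at most $n^s$ choices of the cells. The $\chi^2$
tail bound gives $\|\Pi\eps\|^2\le Cs\log n$ for all $s$ and all choices. Now
use $|\ip\eps v|\le\|\Pi\eps\|\,\|v\|+\|\eps\|\,\|v-\Pi v\|$.

For (d), choose a grid frequency in each cell inside $[\pi/4,3\pi/4]$, which is
possible because $D>n$. Let $x_j$ be the corresponding cosine atoms, so that
$\|x_j\|^2=n/2+O(1)$. Put
$$
\Phi^2=\sum_j(|\ip{x_j}\eps|-0.8\lambda_0)_+^2 .
$$
Each $|\ip{x_j}\eps|$ exceeds $0.81\lambda_0$ with probability
$n^{-0.81^2+o(1)}$, so $E\Phi^2\ge n^{1.343}$. By \eqref{sieve}, $\Phi$ is a
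$C\sqrt n$-Lipschitz function of $\eps$, and the Gaussian Poincar\'e inequality
gives $\operatorname{var}\Phi\le Cn$. Hence $\Phi^2\ge n^{1.34}$ with
probability tending to one. The terms with $|\ip{x_j}{\eps-v}|\le0.8\lambda_0$
contribute at most $\sum_j\ip{x_j}v^2\le Cn^{1.335}$. Every other term
contributes at most $Cn\log n$ by (a), so there are at least $n^{0.3}$ of them.
\qed

\medskip
From now on we work on this event. Let $N(z)=|\re z|+|\im z|$ for the LASSO and
$N(z)=|z|$ for the group LASSO. The dual norm $N^*$ satisfies
$|\re z|,|\im z|\le N^*(z)\le|z|$. Call $q\in\mathbb R^n$ \emph{feasible} if
$\tilde q(0)=0$ and $N^*(\tilde q)\le1$ on $\delta\Z$. By periodicity and
conjugate symmetry, the optimality conditions for \eqref{crit} say that
$u=r/\lambda$ is feasible and
$\re(\overline{\hat\beta_k}\,\tilde u(\theta_k))=N(\hat\beta_k)$. Thus
$|\tilde r|\ge\lambda$ at every selected frequency, and
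\begin{equation}\label{kkt}
\re\{\overline{\hat\beta_k}\,(\tilde u-\tilde q)(\theta_k)\}\ge0
\quad\text{for all $k$ and all feasible $q$.}
\end{equation}
When $\lambda\ge0.8\lambda_0$, the bound $P(\hat\beta)\le\|y\|^2/2$ gives
$|\hat\alpha|+\sum_k|\hat\beta_k|\le C\sqrt n$. The amplitude condition in Lemma
\ref{noise}(c) therefore holds wherever we use it in this section.

In each application we shall choose a number $\Lambda$ for which the \emph{gap}
$$
g(q)=\Lambda-\ip q\mu
$$
is nonnegative at all feasible $q$. The upper bound combines three familiar
devices: a dual certificate \citep{CFG,TBR}, a trade between its norm and its
defect \citep{Hof}, and a count of the selected atoms in terms of the error
\citep{BRT}.

\begin{lemma}\label{upper}
Let $\lambda=C_0\lambda_0$ with $C_0$ a large constant. For every feasible $q$,
$$\|e\|^2\le C\{\lambda_0^2\|q\|^2+\lambda_0g(q)+\log n\}.$$
\end{lemma}

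\noindent\textit{Proof of Lemma \ref{upper}}.
By \eqref{kkt}, $\ip{u-q}{\hat\mu}\ge0$, so $\ip{u-q}e\ge g(u)-g(q)\ge-g(q)$.
Since $\lambda u=\eps-e$,
$$
\|e\|^2\le\ip\eps e+\lambda\|q\|\,\|e\|+\lambda g(q).
$$
By Lemma \ref{noise}(a), $|\tilde e|\ge\lambda/2$ at the selected frequencies.
By \eqref{sieve} they occupy at most $Cn\|e\|^2/\lambda^2$ cells. The signal and
the intercept add at most three. Lemma \ref{noise}(c) gives
$\ip\eps e\le C\|e\|^2/C_0+C\sqrt{\log n}\,\|e\|+1$ with $C$ independent of
$C_0$, and the claim follows. \qed

\medskip
The next lemma is the main step. It uses the certificate a second time, near the
signal only, to show that the residual has a small gap. The localization is
needed because $\lambda$ may be too small to suppress the noise elsewhere.

\begin{lemma}\label{lower}
(a) For all $\lambda>0$, $\|e\|^2\ge c\log n$.

(b) Let $\kappa\in\{1/2,1\}$ and $L=(n/\log n)^{1/(2+2\kappa)}$. Let
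$\xi\in\mathbb R^n$ be nonrandom. Let $\nu_1,\nu_2,\dots$ be an arithmetic
progression in $\delta\Z$ with $\nu_1=\omega_1+O(1/n)$ and step between $c/n$
and $C/n$. Assume that
\begin{enumerate}
\item[(H1)] every feasible $q$ satisfies
$g(q)+\ip q\xi\ge c\sum_{j\ge1}j^{-1-\kappa}\{1-N^*(\tilde q(\nu_j))\}$;
\item[(H2)] some feasible $q^\circ$ has $\|q^\circ\|^2\le CL/n$ and
$g(q^\circ)\le CL^{-\kappa}$.
\end{enumerate}
Then, with probability tending to one, for all $\lambda>0$ the number
$s=\|e\|^2/\log n$ satisfies $s>L$ or
\begin{equation}\label{key}
(1+s)^{-\kappa}\le CL^{-\kappa}+C\{\sqrt s+(\log n)^{-1/4}\}\,\|\xi\|/\sqrt n .
\end{equation}
In particular, if $\xi=0$ the exact rate is $L\log n/n$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lower}}.
In both parts we may assume $\|e\|^2\le n^{0.335}$. Lemma \ref{noise}(d) and the
feasibility of $u$ then give $\lambda>0.8\lambda_0$. Call a cell
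\emph{disturbed} if $\sup|\tilde e|>0.01\lambda_0$ on it. By \eqref{sieve} at
most $Cs$ cells are disturbed. On a cell that is neither loud nor disturbed,
\begin{equation}\label{quiet}
|\tilde u|\le79/80,
\end{equation}
so no frequency is selected there. The frequencies of $e$ thus occupy at most
$Cn^{0.4}$ cells, and Lemma \ref{noise}(c) gives $\ip\eps e\le n^{0.4}$. Hence
$$
\sum_kN(\hat\beta_k)=\ip u{\hat\mu}\le\ip u\mu+\ip\eps e/\lambda\le C .
$$
From $\hat\alpha\mathbf 1=e+\mu-X\hat\beta$ we also get $|\hat\alpha|\le C$.

If $s$ is below a small constant, no cell is disturbed, and no frequency within
$n^{-0.5}$ of $\omega_1$ is selected. By \eqref{gram},
$|\ip{\hat\mu}\mu|\le C\sqrt n$. Then $\|e\|^2\ge\|\mu\|^2-C\sqrt n\ge cn$, a
contradiction. This proves (a).

For (b), assume $s\le L$ and note that $L\ge n^{0.2}$. Write
$e=\sum_{k=0}^De^{(k)}$, where $e^{(k)}$ is a sinusoid of frequency $\theta_k$
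and amplitude $h_k$. We have shown that $\sum h_k\le C$. For
$z\in[n^{-0.2},2n^{-0.2}]$ let $Z=\{k:|\theta_k-\omega_1|\le z\}$ and
$$
e_Z=\sum_{k\in Z}e^{(k)}=X\hat\beta_Z-\mu ,
$$
where $\hat\beta_Z$ is $\hat\beta$ set to zero outside $Z$. If $z$ is uniformly
distributed, the event $\{j\in Z,\ k\notin Z\}$ has probability at most
$n^{0.2}|\theta_j-\theta_k|$. By \eqref{gram}, the mean of $|\ip{e_Z}{e-e_Z}|$
is at most $Cn^{0.2}(\sum h_k)^2$. We can therefore fix $z$ with
$$
\|e_Z\|^2\le\|e\|^2+Cn^{0.2}\le CL\log n .
$$
The frequencies of $e_Z$ occupy at most $n^{0.2}+Cs+2\le CL$ cells, so
$|\ip\eps{e_Z}|\le CL\log n$. Summing \eqref{kkt} over $k\in Z$ gives
$\ip{u-q^\circ}{X\hat\beta_Z}\ge0$. Consequently
\begin{align*}
g(u)-g(q^\circ)&=\ip{q^\circ-u}\mu\le\ip{u-q^\circ}{e_Z}\\
&\le\frac{|\ip\eps{e_Z}|+\|e\|\,\|e_Z\|}{\lambda}+\|q^\circ\|\,\|e_Z\|
\le CL\sqrt{\frac{\log n}n}=CL^{-\kappa},
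\end{align*}
and $g(u)\le CL^{-\kappa}$ by (H2).

Now take $J=\lceil C_1(1+s)\rceil$. The points $\nu_1,\dots,\nu_J$ lie within
$n^{-0.5}$ of $\omega_1$, so their cells are not loud. Each cell contains at
most $C$ of them. If $C_1$ is large, at least half of them satisfy
\eqref{quiet}. All terms in (H1) are nonnegative, so
$g(u)+\ip u\xi\ge cJ^{-\kappa}$. With probability tending to one,
$|\ip\eps\xi|\le(\log n)^{1/4}\|\xi\|$, and then
$\ip u\xi\le\{(\log n)^{1/4}+\|e\|\}\|\xi\|/\lambda$. This proves \eqref{key}.

If $\xi=0$, we get $s\ge cL$. Lemma \ref{upper} with $q^\circ$ gives the
matching upper bound, because $\lambda_0L^{-\kappa}=\sigma L\log n$. \qed

\medskip
The last lemma lets us construct certificates from complex polynomials.

\begin{lemma}\label{real}
Let $0<\ell\le1$ and $p\in\mathbb C^n$. Assume that $\|p\|^2\le C\ell$, that
$N^*(\tilde p)\le1$ on $\delta\Z$, and that $|\tilde p(x)|\le C\ell$ whenever
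$\dist(x,2\pi\Z)\ge\epsilon_0$. Then some feasible $q$ has $\|q\|^2\le C\ell$ and
$\tilde q(\omega_l)=\tilde p(\omega_l-\omega_1)+O(\ell)$ for $l\le K$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{real}}.
The vector $v_t=2\re(p_te^{-it\omega_1})$ has
$$
\tilde v(\theta)=\tilde p(\theta-\omega_1)+\overline{\tilde p(-\theta-\omega_1)}.
$$
Since $\dist(2\omega_1,2\pi\Z)\ge2\epsilon_0$, one of the two terms is $O(\ell)$
at every $\theta$. At $\theta=\omega_l$ the second is, and at $\theta=0$ both
are. Subtract $\tilde v(0)$ from $v_1$ and divide the resulting vector by
$1+C\ell$. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{th:lasso}}.
Write $\mu_t=\sum_l(a_l^*\cos t\omega_l+b_l^*\sin t\omega_l)$. We may negate $y$.
We may also negate all the $\omega_l$ and $b_l^*$, since the lemmas are
unaffected by $\theta\mapsto-\theta$. So assume $a_l^*,b_l^*>0$, and put
$\Lambda=\sum_l(a_l^*+b_l^*)$. For feasible $q$,
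\begin{equation}\label{gap}
g(q)=\sum_l\big[a_l^*\{1-\re\tilde q(\omega_l)\}
+b_l^*\{1-\im\tilde q(\omega_l)\}\big]\ge0 .
\end{equation}

Both hypotheses come from the classical Schwarz--Christoffel map of the disc
onto a square,
$$
S(z)=\frac{\int_0^z(1-x^4)^{-1/2}\rd x}{\int_0^1(1-x^4)^{-1/2}\rd x}
=\sum_{j\ge0}\gamma_jz^{4j+1}.
$$
Here $\gamma_j$ is proportional to $\binom{2j}j4^{-j}/(4j+1)$, so
$\gamma_j\asymp(j+1)^{-3/2}$ and $\sum\gamma_j=1$. For $0<\tau<\pi/2$, the
derivative of $S(e^{i\tau})$ is a positive multiple of
$ie^{i\tau}(1-e^{4i\tau})^{-1/2}=e^{3\pi i/4}(2\sin2\tau)^{-1/2}$. Hence
$S(e^{i\tau})$ runs along the segment from $1$ to $i$. By $S(iz)=iS(z)$ and the
maximum principle, $S$ maps the closed disc into
$\Diamond=\{|\re z|+|\im z|\le1\}$. Note that $(1+i)\Diamond$ is the unit ball
of $N^*$.

\emph{Verification of (H1).} The function $G(\tau)=(\re+\im)S(e^{i\tau})$ equals
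$1$ on $[0,\pi/2]$. The decay of $\gamma_j$ gives
$|G(\tau)-G(\tau')|\le C|\tau-\tau'|^{1/2}$. Since
$\sin(x+x')+\cos(x-x')=(\cos x+\sin x)(\cos x'+\sin x')$, for any $d$ we have
\begin{equation}\label{ident}
(\cos t\omega_1+\sin t\omega_1)G(td)=\sum_{j\ge0}\gamma_j
\{\sin t\nu_j+\cos t\nu_j'\},
\end{equation}
where $\nu_j=\omega_1+(4j+1)d$ and $\nu_j'=\omega_1-(4j+1)d$. Take
$d=\delta\max(1,\lfloor D/2n\rfloor)\asymp1/n$, $b=\min(a_1^*,b_1^*)$ and
$$
\xi_t=b(\cos t\omega_1+\sin t\omega_1)\{1-G(td)\}.
$$
For feasible $q$, \eqref{gap} and \eqref{ident} give
$$
g(q)+\ip q\xi\ge b\sum_{j\ge0}\gamma_j
\{2-\im\tilde q(\nu_j)-\re\tilde q(\nu_j')\},
$$
which implies (H1) with $\kappa=1/2$. Let $m=(2n-D)_+$. If $m=0$, then
$nd\le\pi/2$ and $\xi=0$. Otherwise $td$ exceeds $\pi/2$ for at most $m$ values
of $t$, and by at most $Cm/n$. In both cases $\|\xi\|\le Cm/\sqrt n$.

\emph{Verification of (H2).} Put $\ell=L/n$ and
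$\varphi(z)=\ell z/\{1-(1-\ell)z\}$. Then $S(\varphi(z))=\sum_{t\ge1}\pi_tz^t$
is the generating function of a sum $U$ of $V$ independent geometric variables
with mean $1/\ell$, where $V=4j+1$ with probability $\gamma_j$. Set
$$
p_t=(1+i)(1-t/n)\pi_t,\qquad1\le t\le n .
$$
Then $\tilde p/(1+i)$ is a Fej\'er mean of a function with values in the convex
set $\Diamond$, so $N^*(\tilde p)\le1$. From $|S\circ\varphi|\le|\varphi|$ and
Parseval's identity, $\|p\|^2\le2\ell$. At distance $\epsilon_0/2$ or more from
$2\pi\Z$ we have $|\varphi(e^{ix})|\le C\ell$, and the Fej\'er kernel has mass
$O(1/n)$ there. So Lemma \ref{real} applies. For $|x|\le C/n$, Jensen's
inequality given $V$ yields
$$
|1+i-\tilde p(x)|\le CE\min(1,U/n)\le CE\min(1,V/L)\le CL^{-1/2}.
$$
As $\ell\le L^{-1/2}$, (H2) follows from \eqref{gap}.

For $D\ge2n$, Lemma \ref{lower} now proves both parts. It remains to treat $K=1$
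and $0<m<n$. By \eqref{key}, either $s\ge cL$ or
$\sqrt{1+s}\,\{\sqrt s+o(1)\}\ge cn/m$. The latter forces first $s\ge c$ and then
$s\ge cn/m$. This is the lower bound.

The upper bound $(\log n/n)^{2/3}$ follows from (H2) and Lemma \ref{upper}. For
the other upper bound, let $p_t=(1+i)/(m+1)$ for $D-n\le t\le n$, and $p_t=0$
otherwise. This range is symmetric about $D/2$, so $\tilde p(k\delta)$ is
$(1+i)i^k$ times a real number in $[-1,1]$. Also $\tilde p(0)=1+i$. Lemma
\ref{real} with $\ell=1/(m+1)$ gives a feasible $q$ with
$\|q\|^2+g(q)\le C/m$. Lemma \ref{upper} gives $\Err\le C\log n/m$. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{th:group}}.
Here $\ip q\mu=\sum_l\re\{A_le^{i\phi_l}\tilde q(\omega_l)\}$.

(a) Take $\Lambda=\sum_lA_l$, and put $\Delta=\phi=0$ if $K=1$. For some fixed
$\epsilon>0$ there is an integer $t_0\in[\epsilon n,(1-\epsilon)n]$ with
$\phi+\Delta t_0\in2\pi\Z+O(1/n)$. Let $F$ be the Fej\'er kernel of degree
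$\lfloor\epsilon n/3\rfloor$, scaled so that $F(0)=1$. Define $p$ by
$$
\tilde p(x)=e^{-i\phi_1+it_0x}\big[1-\{1-F(x)\}\{1-F(x-\Delta)\}\big].
$$
The bracket lies in $[0,1]$, is at most $F(x)+F(x-\Delta)$, and equals $1$ at
$0$ and at $\Delta$. Lemma \ref{real} with $\ell=1/n$ gives a feasible $q$ with
$\|q\|^2+g(q)\le C/n$. Apply Lemmas \ref{upper} and \ref{lower}(a).

(b) The reversal $t\mapsto n+1-t$ preserves the law of the noise and every
$|\beta_k|$. It replaces $\phi$ by $-\phi-\vartheta+o(1)$, and what follows uses
only the limit of the phase difference. We may therefore assume
$0<\phi<\phi+\vartheta<2\pi$ and $\cos\phi>\cos(\phi+\vartheta)$. This forces
$\phi<\pi$. Put $M=A_1e^{i\phi_1}+A_2e^{i\phi_2}$, $\Lambda=|M|$ and
$w=A_2e^{i\phi_2}/M$. Then
$$
\mu_t=\re\{Me^{it\omega_1}f(t)\},\quad f(t)=1-w+we^{i\Delta t},\quad
\im w=\frac{A_1A_2\sin\phi}{\Lambda^2}\ge c .
$$

\emph{Verification of (H1).} We show that $f$ agrees on $[0,n]$ with the
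characteristic function of a heavy-tailed law on the grid. Let
$R=\lfloor2D/n\rfloor$, $T=2D/R$ and $\vartheta'=\Delta T$. Then
$n\le T<n(1+1/R)$ and $\vartheta'\in\frac{2\pi}R\Z$. Under either assumption on
$D$, with $B_0$ large, $\vartheta'$ stays in a compact subset of $(0,2\pi)$. For
$x\in[\vartheta',2\pi]$ define
$$
f_x(t)=1-w_x+w_xe^{i\Delta t},\qquad w_x=\frac{e^{ix}-1}{e^{i\vartheta'}-1}.
$$
Then $f_x(0)=1$, $f_x(T)=e^{ix}$, and
$$
\im w_x=\frac{\sin(x/2)\,\sin\{(x-\vartheta')/2\}}{\sin(\vartheta'/2)}\ge0 .
$$
At the two ends, $f_x(t)$ is $e^{i\Delta t}$ or $1$. For $\vartheta'<x<2\pi$,
the function $f_x(t)e^{-ixt/T}$ has equal values at $0$ and $T$. Computing its
Fourier series gives, with $x_j=x+2\pi j$,
\begin{equation}\label{riesz}
f_x(t)=\sum_{j\in\Z}\frac{2\vartheta'\,\im w_x}{x_j(x_j-\vartheta')}\,
e^{ix_jt/T},\qquad0\le t\le T .
\end{equation}
(This is a relative of the interpolation formula of \citet{Riesz}.) The
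coefficients are positive because $x_j\notin[0,\vartheta']$, and they sum to
$f_x(0)=1$. If $x\in\frac{2\pi}R\Z$, all the $x_j/T$ belong to $\delta\Z$.

We claim that $f(T)$ lies in the convex hull of the $R$th roots of unity
$e^{ix}$ with $\vartheta'\le x\le2\pi$. Since $\im w>0$, the point $f(T)$ is on
the same side of the chord $[1,e^{i\vartheta'}]$ as these roots. If $2D/n=R$,
then $|f(T)|\to\varrho<\cos(\pi/R)$. So $f(T)$ is inside the regular $R$-gon,
and the claim follows. If $D\ge B_0n$, then $f(T)$ is within $C/B_0+o(1)$ of
$1-w+we^{i\vartheta}$. This point has modulus $\varrho<1$, so it is interior to
the convex hull of the arc $\{e^{ix}:\vartheta\le x\le2\pi\}$. For large $B_0$
we get more than the claim:
\begin{equation}\label{margin}
\parbox{0.8\textwidth}{a disc of fixed radius about $f(T)$ lies in the convex
hull of the $R$th roots of unity $e^{ix}$ with $\vartheta'<x<2\pi$.}
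\end{equation}

The number $w$ is an affine function of $f(T)$. By Carath\'eodory's theorem,
$f=\sum_x\pi_xf_x$ is a convex combination over at most three of these roots.
One of them has $\pi_x\im w_x\ge\frac13\im w$. By \eqref{riesz},
\begin{equation}\label{rep}
\mu_t=\sum_{\nu\in\delta\Z}\gamma(\nu)\re(Me^{it\nu}),\qquad1\le t\le n,
\end{equation}
for probability weights $\gamma(\nu)$, and $\gamma(\nu_j)\ge cj^{-2}$ along
$\nu_j=\omega_1+x_j/T$, $j\ge1$. For feasible $q$ it follows that
$g(q)\ge\Lambda\sum_\nu\gamma(\nu)\{1-|\tilde q(\nu)|\}\ge0$. This is (H1) with
$\kappa=1$ and $\xi=0$.

\emph{Verification of (H2).} Let $H=\lceil n/L\rceil$. Take
$p_t=\bar M/(\Lambda H)$ for $t\le H$, and $p_t=0$ otherwise. Then
$|\tilde p|\le1$, and $\tilde p(x)=\bar M/\Lambda+O(1/L)$ for $|x|\le C/n$. Lemma
\ref{real} with $\ell=L/n\le1/L$ gives (H2). Lemma \ref{lower} completes the
proof. \qed

\section{Proof of Theorem \ref{th:convex}}
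\label{appB}

Constants may now depend on $B$. We need to extrapolate a sparse exponential sum
slightly beyond the record. Bounds of this kind are known \citep{CP,Zhang}, and
we include a short proof of a discrete version.

\begin{lemma}\label{extra}
Let $s\asymp n^{1/20}$ and $v_t=\sum_{j=1}^sh_jz_j^t$ for $t\in\Z$, with
$|z_j|=1$ and $\sum|h_j|\le n$. Put $I_\tau=\sum_{t=1-\tau}^{n+\tau}|v_t|^2$.
Then $I_\tau\le C(I_0+1)$ for $0\le\tau\le4n/s^2$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{extra}}.
Let $\eta=20s/n$ and
$$
\prod_{j=1}^s\frac{1-z/z_j}{1-(1-\eta)z/z_j}=1+\sum_{t\ge1}\psi_tz^t .
$$
This function vanishes at each $z_j$, so $v_0=-\sum_{t\ge1}\psi_tv_t$. On
$|z|=1$ each factor has modulus at most $(1-\eta/2)^{-1}$. By Parseval's
identity, $\sum|\psi_t|^2\le Cs\eta$. On $|z|=1+\eta/2$ each factor has modulus
at most $4$, so $|\psi_t|\le4^s(1+\eta/2)^{-t}$. The terms with $t>n$ thus
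contribute at most $Cn^24^se^{-9s}\le1/n$. Hence
$|v_0|^2\le Cs^2I_0/n+2n^{-2}$. Applied to the shifts and reversals of $v$, this
gives $I_{\tau+1}\le(1+Cs^2/n)I_\tau+4n^{-2}$. Now iterate. \qed

\medskip
To prove the theorem, work on the event of Lemma \ref{noise} and suppose that
some minimizer has $\hat s+\|e\|^2<n^{1/20}$. A \emph{block} is an atom in
setting (a) and a cosine--sine pair in setting (b). Its \emph{score} is the
corresponding part of $X^Tr$.

\emph{Step 1: selected blocks have large scores.} Optimality gives
$\tilde r(0)=0$ and $X^Tr\in\partial P(\hat\beta)$. Thus
$\ip r{X\beta'}\le\ip r{X\hat\beta}$ for every image $\beta'$ of $\hat\beta$
under a symmetry of $P$. It follows that the score of a selected block is a
nonnegative multiple of its coefficient. It also follows that a block with a
strictly larger coefficient, in modulus, has a score at least as large. By Lemma
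\ref{noise}(d), some unselected block has a score of modulus above
$0.8\lambda_0$. Hence so has every selected block, and
\begin{equation}\label{align}
\re\{\overline{\hat\beta_k}\,\tilde r(\theta_k)\}\ge0.8\lambda_0|\hat\beta_k|
\quad\text{for all }k .
\end{equation}
Summing and using $\ip r{\hat\mu}\le Cn$, we get
$|\hat\alpha|+\sum|\hat\beta_k|\le C\sqrt n$. This supplies the amplitude bounds
needed below.

\emph{Step 2: the spurious frequencies have total amplitude at least $c$.}
Suppose instead that their total amplitude is below a small constant. The
eigenvalue bound after \eqref{gram} shows that the coefficients at the true
frequencies are then close to their true values. They exceed all other
coefficients in modulus, so their scores are at least as large as all other
scores. Let $\rho$ be the largest modulus of those other scores.

In setting (a), normalize the signs as in the proof of Theorem \ref{th:lasso}.
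Then $\re\tilde r(\omega_1)$ and $\im\tilde r(\omega_1)$ are both at least
$\max(\rho,0.8\lambda_0)$. Take the inner product of $r$ with \eqref{ident} for
$d=\delta$, in which case $G(td)=1$. By parity, no $\nu_j$ or $\nu_j'$ is
congruent to $\pm\omega_1$ modulo $2\pi$. So
$$
2\max(\rho,0.8\lambda_0)\le
\sum_j\gamma_j\{\im\tilde r(\nu_j)+\re\tilde r(\nu_j')\}\le2\rho .
$$
This forces $\im\tilde r(\nu_j)=\rho\ge0.8\lambda_0$ for every $j$. The $\nu_j$
visit at least $cn$ cells, so \eqref{sieve} gives $\|r\|^2\ge cn\log n$. But
$\|r\|\le\|\eps\|+\|e\|\le C\sqrt n$.

In setting (b), reverse time if necessary as in the proof of Theorem
\ref{th:group}. Let $\mu'$ be the part of $X\hat\beta$ at $\omega_1$ and
$\omega_2$, with amplitudes $A_1',A_2'$. Its parameters are close to those of
$\mu$. By \eqref{margin} it has a representation \eqref{rep} built from roots
with $\vartheta'<x<2\pi$, and its constant $M'$ satisfies
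$|M'|\le A_1'+A_2'-c$. A frequency $\omega_1+x_j/T$ in this representation can
be congruent to $\pm\omega_1$ or $\pm\omega_2$ only if $|j|\ge cn$. Such terms
have total weight $O(1/n)$. With $\rho_l=|\tilde r(\omega_l)|\ge\rho$ we obtain
$$
A_1'\rho_1+A_2'\rho_2=\ip r{\mu'}\le
(A_1'+A_2'-c)\min_l\rho_l+Cn^{-1}\max_l\rho_l .
$$
This gives $c\max\rho_l\le Cn^{-1}\max\rho_l$, which contradicts \eqref{align}.

\emph{Step 3: filtering out the signal.} Extend $e$ to all $t\in\Z$ as a sum of
sinusoids. It has at most $s=\lceil2n^{1/20}\rceil+5$ complex exponentials. Let
$H=\lfloor n/s^2\rfloor$, $F(x)=H^{-1}\sum_{\tau=1}^H\cos\tau x$, and
$$
W(\theta)=\prod_{l=1}^K\{1-F(\theta-\omega_l)\}\{1-F(\theta+\omega_l)\}
=\sum_{|\tau|\le4H}W_\tau e^{i\tau\theta}.
$$
The function $W$ is even and nonnegative, it vanishes at the true frequencies,
and $\sum|W_\tau|\le16$. We have $1-F(x)\ge c\min\{1,H\dist(x,2\pi\Z)\}^2$ and
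$\delta\ge c/n$. For each $l$, one of the two factors is at least $c$. Hence
$W\ge cs^{-8}$ at all other grid frequencies.

Put $v_t=\sum_\tau W_\tau e_{t+\tau}$ for $1\le t\le n$. This filter multiplies
the component of $e$ at frequency $\theta$ by $W(\theta)$. By $\tilde r(0)=0$,
\eqref{align} and Step 2,
$$
\ip rv=\sum_kW(\theta_k)\re\{\overline{\hat\beta_k}\,\tilde r(\theta_k)\}
\ge cs^{-8}\sqrt{n\log n}.
$$
On the other hand, Lemma \ref{extra} gives $\|v\|^2\le Cs$. By Lemma
\ref{noise}(c),
$$
\ip rv\le|\ip\eps v|+\|e\|\,\|v\|\le Cs\sqrt{\log n}.
$$
So $s^9\ge c\sqrt n$, which contradicts $s^9\asymp n^{9/20}$. \qed

\end{document}
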